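# Lower bounds for the log-Euclidean bias of sample covariance matrices of stationary Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing covariance matrices in the log-Euclidean metric starts from logarithms of sample covariance matrices over short windows, and these logarithms are biased. We ask how small serial dependence can make this bias. For a centred stationary Gaussian series in dimension $d$ and a window of length $L\ge d$, let $\beta$ be the downward bias of the log-determinant, divided by $d$. For $L=d$ we prove that $\beta$ is at least Euler's constant $\gamma$, and we identify all cases of equality. For even $d$, first-order autoregressions approach this bound. For all $L\ge d$ we prove $\beta\ge d/(4L)$. For $d\ge2$ and $L\ge3d$ the smallest possible bias is $\frac{d}{2L}(1+O(d/L))$, uniformly in $d$. The lower bounds need no mixing condition. They imply that the Wishart bias correction reduces the bias under every stationary Gaussian dependence with invertible sample covariance matrix if $L=d\ge8$, if $d=2$ and $L\ge3$, or if $L\ge425d$. For $L=d\in\{2,4,6\}$ the correction can increase the bias.

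**Keywords:** Intrinsic bias, log-determinant, dependent Gaussian matrices, Wishart correction, partial transpose.

## 1 Introduction

This paper concerns the first step of the wavelet method of Bailly and von Sachs [1] for time-varying covariance matrices. A $d$-variate series is cut into windows of length $L$, and the matrix logarithms of the sample covariance matrices are then denoised. Denoising does not remove the bias of these logarithms, so this bias limits how short the windows can be.

For independent Gaussian observations, the trace of the bias is a known sum of digamma values. See Smith [11], and [3, 5, 13] for the log-determinant and for complex data. For weakly dependent observations, [1, Proposition 2.2] states a bound $O(1/L)$, with $d$ and the process fixed. The simulations there suggest that the correction designed for independent data also helps under dependence.

This would be easy to explain if dependence could only increase the bias, as it does for $d=1$. For $d\ge2$, however, dependence can reduce it. A similar effect is known in communication theory, where Özcelik and Oestges [9] studied correlated complex Gaussian channels with a larger expected log-determinant than independent ones. We bound the size of this effect over all stationary Gaussian processes. We know of no earlier bound of this kind beyond Hadamard's inequality, which loses a factor of order $d$ (Remark 1).

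Write $\beta$ for the bias per coordinate, defined in (2). There are three contributions.

- For the shortest window $L=d$, every stationary Gaussian process has $\beta\ge\gamma=0.5772\ldots$, whereas the value for independent data tends to $1$ as $d\to\infty$. The bound is sharp for every even $d$. Up to an orthogonal change of coordinates, the only extremal data matrix is a Gaussian skew-circulant.
- For all $L\ge d$, we have $\beta\ge\max\{d/(4L),\,d/(2L+280d)\}$. For $d\ge2$ and $L\ge3d$, the infimum of $\beta$ is at most $d/(2L-5d)$. Thus no stationary Gaussian process improves the order $1/L$ in [1], and the best leading constant is $d/2$.
- These bounds justify the Wishart correction under arbitrary stationary Gaussian dependence, in the ranges of $(d,L)$ listed in Corollary 3.3. They also give a lower bound on the risk of the uncorrected wavelet estimator, whatever its thresholding rule.

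The proofs use several known ideas. Gaussian integration by parts followed by the Cauchy–Schwarz inequality is a standard route to noncommutative Khintchine inequalities for even moments [2, 12]; here it is applied to a resolvent. Lemma B.1 is in the spirit of operator scaling [7], and Lemma C.1 uses Gallagher's large-sieve argument [6].

Section 2 sets out the model. Section 3 states the lower bounds and their consequences, Section 4 gives the extremal examples, and Section 5 lists what remains open. The main proofs are in the appendices.

### 1.1 Preliminaries

**Notation.** We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, $A^*$ for the conjugate transpose, and $\langle x,y\rangle=x^*y$. The digamma function $\psi$ satisfies the standard inequalities
$$\frac1{2x}<\log x-\psi(x)<\frac1{2x}+\frac1{12x^2}\quad(x>0),\qquad \psi(x)>\log(x-\tfrac12)\quad(x>\tfrac12). \tag{1}$$

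**Log-Euclidean bias.** The log-Euclidean distance between positive definite matrices is $\delta_{\rm L}(S,S')=\|\log S-\log S'\|_F$. The Fréchet mean of a random matrix $S$ is $\exp(\mathbf E\log S)$. Its distance from a target $\Sigma$ is therefore $\|\mathbf E\log S-\log\Sigma\|_F$.

## 2 The pilot estimator under serial dependence

We observe $X_t=\Sigma^{1/2}\varepsilon_t$, where the positive definite matrix $\Sigma$ is constant over the window. Throughout, $L\ge d$.

**Assumption 1.** *The process $(\varepsilon_t)_{t\in\mathbb Z}$ is centred, stationary and Gaussian in $\mathbb R^d$. Its autocovariances $\Gamma(h)=\mathbf E[\varepsilon_{t+h}\varepsilon_t^\top]$ satisfy $\Gamma(0)=I_d$.*

### 2.1 The trace of the bias

Put $Z=L^{-1/2}(\varepsilon_1,\dots,\varepsilon_L)$ and $W=ZZ^\top$. The pilot estimator of [1] is $\widetilde S=\Sigma^{1/2}W\Sigma^{1/2}$. Define
$$\beta=-\frac1d\,\mathbf E\log\det W\in[0,\infty]. \tag{2}$$
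For independent observations, $\beta$ equals
$$\beta_0(d,L)=\log\frac L2-\frac1d\sum_{i=1}^d\psi\Big(\frac{L-i+1}2\Big),$$
which is $-c(d,L)$ in the notation of [1]. The *Wishart correction* replaces $\widetilde S$ by $e^{\beta_0}\widetilde S$.

Since $\det W$ is a polynomial in Gaussian variables, $W$ is either almost surely singular or almost surely invertible. In the second case $\log\widetilde S$ is integrable, by (11) below.

**Proposition 2.1.** *Suppose that $W$ is almost surely invertible, and let $B=\mathbf E\log\widetilde S-\log\Sigma$. For every $\Sigma$,*
$$\|B\|_F^2\ge d\beta^2,\qquad \|B+\beta_0I_d\|_F^2-\|B\|_F^2=d\beta_0(\beta_0-2\beta).$$

Both statements follow from $\operatorname{tr}B=\mathbf E\log\det W=-d\beta$. Hence the correction reduces the norm of the whole bias matrix exactly when $\beta>\beta_0/2$, even though $\Sigma$ and $W$ do not commute.

**Remark 1** (An elementary bound). Each diagonal entry of $W$ is distributed as a convex combination of $L$ independent $\chi_1^2$ variables. By concavity and symmetry, its expected logarithm is largest for equal weights. Hadamard's inequality then gives
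$$\beta\ge\log(L/2)-\psi(L/2). \tag{3}$$
This is of order $1/L$ and does not grow with $d$.

### 2.2 A consequence of stationarity

**Definition 2.2.** *A real $d\times L$ matrix $Z$ with centred, jointly Gaussian entries is* admissible *if $\mathbf EZZ^\top=I_d$ and*
$$q_Z(M):=\mathbf E\operatorname{tr}(Z^\top MZ^\top M)\ge0\qquad\text{for all }M\in\mathbb R^{d\times L}.$$
*For such a matrix, $\beta$ is defined by (2) with $W=ZZ^\top$.*

**Proposition 2.3.** *Under Assumption 1, the matrix $Z$ is admissible.*

The condition $q_Z\ge0$ says that the covariance of $Z$ has a positive partial transpose [10]. Proposition 2.3 is a form of the known separability of positive block Toeplitz matrices [8].

## 3 Lower bounds for the intrinsic bias

### 3.1 The shortest window

Let $O$ be the signed cyclic shift: $Oe_a=e_{a+1}$ for $a<d$, and $Oe_d=-e_1$.

**Theorem 3.1** (Shortest window). *Let $L=d$. Every admissible matrix satisfies*
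$$\beta\ge\gamma .$$
*Under Assumption 1, equality holds if and only if $d$ is even and there is an orthogonal matrix $U$ such that $\Gamma(h)=UO^hU^\top$ for all $|h|<d$.*

The constant is $-\mathbf E\log\xi$ for a standard exponential variable $\xi$. The proof first shows that a minimiser of $\beta$ satisfies $\mathbf EZ^\top Z=I_d$. A differential inequality then compares the Stieltjes transform of its mean spectral distribution with that of $\xi$.

### 3.2 Windows of arbitrary length

**Theorem 3.2** (All windows). *Let $L\ge d$.*

*(a) Every admissible matrix satisfies $\beta\ge d/(4L)$.*

*(b) Under Assumption 1, $\beta\ge d/(2L+280d)$.*

A Taylor expansion alone does not give (b), because a concentrated spectral measure makes the higher moments of $W$ large. We instead compare $W$ with the sample covariance matrix of a filtered version of the same series, in which the spectral peaks are damped. The constant $280$ has not been optimised.

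**Remark 2** (Other pilots). For deterministic $R$ and $S$ we have $q_{RZS}(M)=q_Z(R^\top MS^\top)$. Suppose that $\Sigma$ is constant and $V=(X_1,\dots,X_T)S$, where $S$ is any deterministic $T\times L$ matrix with $\mathbf EVV^\top$ invertible. Then
$$\mathbf E\log\det VV^\top\le\log\det\mathbf EVV^\top-\frac{d^2}{4L},$$
and the last term improves to $\gamma d$ if $L=d$. This covers tapered and mean-centred pilots.

**Remark 3** (Complex data). Theorem 3.2(a) and the inequality in Theorem 3.1 hold for every circularly symmetric complex Gaussian matrix with $\mathbf EZZ^*=I_d$, with no further condition on its covariance (see Appendix B). This includes the complex Wishart model of [5] and its versions with correlated columns.

### 3.3 Bias correction and wavelet denoising

**Corollary 3.3** (Wishart correction). *Let Assumption 1 hold, with $W$ almost surely invertible. For every $\Sigma$, the correction strictly reduces $\|B\|_F$ in each of the following cases:*

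1. *$L=d\ge8$;*
2. *$d=1$, or $d=2$ and $L\ge3$;*
3. *$L\ge425d$.*

*For $L=d\in\{2,4,6\}$, there is a stable Gaussian VAR(1) process satisfying Assumption 1 for which the correction strictly increases $\|B\|_F$, for every $\Sigma$.*

In dimension two, therefore, $L=2$ is the only window for which the correction can do harm.

**Corollary 3.4** (Risk of the uncorrected estimator). *Let $\Sigma$ be constant in time, and let Assumption 1 hold with $W$ almost surely invertible. Apply Algorithm 1 of [1] to the uncorrected pilots from $n=T/L$ windows, with any refinement order and any thresholding rule. The resulting estimator satisfies*
$$\int_0^1\mathbf E\,\delta_{\rm L}^2\big(\widehat\Sigma(u),\Sigma\big)\,du\ge d\beta^2\ge\frac{d^3}{16L^2}.$$

Without a correction, the rate $n^{-2N/(2N+1)}$ of [1, Theorem 2.4] thus requires the window condition $L\gtrsim T^{N/(3N+1)}$ imposed there. This holds for each such noise process, not only in the worst case.

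## 4 Extremal examples

Let $\beta_*(d,L)$ be the infimum of $\beta$ over processes that satisfy Assumption 1 and have geometrically decaying autocovariances. These processes also satisfy the weak-dependence assumption of [1].

**Theorem 4.1** (Sharpness).

*(a) For even $d$, $\beta_*(d,d)=\gamma$. For odd $d$, $\gamma\le\beta_*(d,d)\le\gamma+(\log2)/d$.*

*(b) For $d\ge2$ and $L\ge3d$,*
$$\frac d{2L+280d}\le\beta_*(d,L)\le\frac d{2L-5d}.$$

*(c) For even $L$, $\beta_*(2,L)=\log(L/2)-\psi(L/2)$.*

The upper bounds come from damped versions of the next two constructions. They are real, stationary counterparts of the diagonal channels in [9].

### 4.1 A signed delay line

Let $g\sim N(0,I_d)$ and $\varepsilon_t=O^{t-1}g$, so that $\Gamma(h)=O^h$. For $L=d$, the data matrix is the skew-circulant
$$Z=d^{-1/2}\sum_{a=1}^dg_aO^{a-1}.$$
Its eigenvalues are $d^{-1/2}\sum_ag_az^{a-1}$, where $z^d=-1$. For non-real $z$ we have $\sum_az^{2(a-1)}=0$, so the eigenvalue is standard circular Gaussian and its squared modulus is standard exponential. For odd $d$, the root $z=-1$ contributes one $\chi_1^2$ variable, with expected logarithm $-\gamma-\log2$. Hence
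$$\beta=\gamma+\frac{\log2}d\,\mathbb 1\{d\text{ odd}\}. \tag{4}$$
The damped version is $\varepsilon_t=\rho\,O\varepsilon_{t-1}+\sqrt{1-\rho^2}\,\upsilon_t$, with $0<\rho<1$ and standard Gaussian white noise $(\upsilon_t)$.

The table compares the smallest bias with the bias for independent data.

| $d=L$ | 2 | 4 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $\beta_0$ | 1.270 | 1.214 | 1.175 | 1.148 | 1 |
| $\beta_*/\beta_0$ | 0.454 | 0.476 | 0.491 | 0.503 | 0.577 |

### 4.2 Rotations at orthogonal frequencies

Suppose that $md\le L$. Take a list of $md/2$ coordinate planes in which each coordinate occurs exactly $m$ times. For even $m$, repeat the cycle $(1,2),(2,3),\dots,(d,1)$ a total of $m/2$ times. For $d=2$, every $m$ is possible.

In the $l$-th plane, take a standard Gaussian vector $g_l$ and rotate it at frequency $(2l-1)\pi/L$. The $g_l$ are independent. Let $\varepsilon_t$ be the sum of these rotating vectors, divided by $\sqrt m$. This process satisfies Assumption 1.

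The sines and cosines at these frequencies are orthogonal over the window. Therefore $W=m^{-1}\sum_l\frac12|g_l|^2\,\Pi_l$, where $\Pi_l$ projects onto the $l$-th plane. So $W$ is diagonal, and each diagonal entry is an average of $m$ independent standard exponentials. This gives
$$\beta=\log m-\psi(m). \tag{5}$$

### 4.3 Stationarity and Gaussianity are both needed

For $d=L=8$, take a Hurwitz–Radon family $U_1,\dots,U_8$, so that $U_s^\top U_t+U_t^\top U_s=2\delta_{st}I_8$. The vectors $\varepsilon_t=U_tg$ are jointly Gaussian with identity covariance, and $W=|g|^2I_8/8$. Then $\beta=\log4-\psi(4)\approx0.130$, which is below both $\gamma$ and $d/(4L)$.

Without Gaussianity, take $\varepsilon_t=\sqrt d\,s_te_{t+\tau}$, with indices modulo $d$, independent random signs $s_t$ and an independent uniform phase $\tau$. This process is stationary and uncorrelated, and $\beta=0$ whenever $d$ divides $L$.

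## 5 Conclusion

Stationary Gaussian dependence can lower the log-Euclidean bias, but not below order $d/L$. We have found the smallest bias exactly for even $d=L$ and for $d=2$ with even $L$. For $d\ge2$ we have found it to first order in $d/L$.

The exact value remains open for $3\le d<L$ and for odd $d=L\ge3$. Corollary 3.3 does not decide whether the correction always helps when $d\ge3$ and $d<L<425d$, or when $L=d\in\{3,5,7\}$. Variation of $\Sigma$ within a window is not treated here.

## References

[1] BAILLY, G., AND VON SACHS, R. Nonlinear wavelet threshold estimation of time-varying covariance matrices in a log-Euclidean manifold. LIDAM Discussion Paper ISBA 2024/04, UCLouvain, 2024.

[2] BUCHHOLZ, A. Operator Khintchine inequality in non-commutative probability. *Mathematische Annalen 319* (2001), 1–16.

[3] CAI, T. T., LIANG, T., AND ZHOU, H. H. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *Journal of Multivariate Analysis 137* (2015), 161–172.

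[4] CARBERY, A., AND WRIGHT, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters 8* (2001), 233–248.

[5] CHAU, J., AND VON SACHS, R. Intrinsic wavelet regression for curves of Hermitian positive definite matrices. *Journal of the American Statistical Association 116* (2021), 819–832.

[6] GALLAGHER, P. X. The large sieve. *Mathematika 14* (1967), 14–20.

[7] GURVITS, L. Classical complexity and quantum entanglement. *Journal of Computer and System Sciences 69* (2004), 448–484.

[8] GURVITS, L., AND BARNUM, H. Largest separable balls around the maximally mixed bipartite quantum state. *Physical Review A 66* (2002), 062311.

[9] ÖZCELIK, H., AND OESTGES, C. Some remarkable properties of diagonally correlated MIMO channels. *IEEE Transactions on Vehicular Technology 54* (2005), 2143–2145.

[10] PERES, A. Separability criterion for density matrices. *Physical Review Letters 77* (1996), 1413–1415.

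[11] SMITH, S. T. Covariance, subspace, and intrinsic Cramér–Rao bounds. *IEEE Transactions on Signal Processing 53* (2005), 1610–1630.

[12] TROPP, J. A. Second-order matrix concentration inequalities. *Applied and Computational Harmonic Analysis 44* (2018), 700–736.

[13] ZHUANG, L., AND WALDEN, A. T. Intrinsic analysis of the sample Fréchet mean and sample mean of complex Wishart matrices. arXiv:1711.10646, 2017.

## A Harmonic representation and moments

### A.1 Representation and proof of Proposition 2.3

By the spectral theorem, $\Gamma(h)=\int e^{\mathrm ih\omega}F(d\omega)$ for a positive semidefinite matrix measure $F$ of total trace $d$. So $(\Gamma(h)/d)_{|h|<L}$ lies in the closed convex hull of the compact set of sequences $(e^{\mathrm ih\omega}aa^*)_{|h|<L}$, with $a$ a unit vector in $\mathbb C^d$. Carathéodory's theorem gives a finite sum
$$\Gamma(h)=\sum_jp_je^{\mathrm ih\omega_j}a_ja_j^*\quad(|h|<L),\qquad p_j>0,\quad\sum_jp_j=d. \tag{6}$$
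Averaging with the complex conjugate, we may take $j\in\{\pm1,\dots,\pm r\}$, with $p_{-j}=p_j$, $\omega_{-j}=-\omega_j$ and $a_{-j}=\bar a_j$.

Let $\zeta_1,\dots,\zeta_r$ be independent standard circular Gaussian variables, and let $\zeta_{-j}=\bar\zeta_j$. Put
$$f(\omega)=L^{-1/2}(e^{-\mathrm it\omega})_{t=1}^L,\qquad f_j=f(\omega_j),\qquad Q_{jk}=\langle f_j,f_k\rangle .$$
The matrix on the left below is real and Gaussian with the correct covariance, so we may assume that
$$Z=\sum_j\sqrt{p_j}\,\zeta_ja_jf_j^*,\qquad \mathbf EZ^\top Z=\sum_jp_jf_jf_j^*. \tag{7}$$
We have $Z^\top=\sum_j\sqrt{p_j}\,\bar\zeta_jf_ja_j^*=\sum_j\sqrt{p_j}\,\zeta_j\bar f_ja_j^\top$ and $\mathbf E\bar\zeta_j\zeta_k=\delta_{jk}$. Hence, for real $M$,
$$q_Z(M)=\sum_jp_j\,|a_j^\top Mf_j|^2\ge0.\qquad\square$$

### A.2 Second and third moments

For weights $\theta_j=\theta_{-j}\in(0,1]$, define the real matrices
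$$Y=\sum_j\theta_j\sqrt{p_j}\,\zeta_ja_jf_j^*,\qquad H=YY^\top-\mathbf EYY^\top,\qquad\Delta=W-I_d.$$

**Lemma A.1.** *We have*
$$\mathbf E\operatorname{tr}H^2\le\mathbf E\operatorname{tr}H\Delta=\sum_{j,k}\theta_j\theta_kp_jp_k|Q_{jk}|^2\big(1+|a_j^\top a_k|^2\big), \tag{8}$$
$$\mathbf E\operatorname{tr}H^2\Delta=\sum_{j,k,l}\theta_j\theta_k^2\theta_l\,p_jp_kp_l\,Q_{jk}Q_{kl}Q_{lj}\,\sigma_{jkl}. \tag{9}$$
*Here $\sigma_{jkl}$ is the sum of eight terms:*

- *$1$, $\ |a_j^\top a_k|^2$, $\ |a_k^\top a_l|^2$ and $|a_l^\top a_j|^2$;*
- *$\langle a_j,a_k\rangle\langle a_k,a_l\rangle\langle a_l,a_j\rangle$, and the three products obtained from it by conjugating one of the vectors $a_j,a_k,a_l$.*

*Moreover, with $\mathcal E=\sum_{j,k}\theta_j\theta_kp_jp_k|Q_{jk}|^2$ and $D=\sum_j\theta_j^2p_jf_jf_j^*$,*
$$|\mathbf E\operatorname{tr}H^2\Delta|\le8\,\|D\|\,\mathcal E. \tag{10}$$

*Proof.* We have
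$$H=\sum_{j,k}\theta_j\theta_k\sqrt{p_jp_k}\,(\zeta_j\bar\zeta_k-\delta_{jk})\,Q_{jk}\,a_ja_k^*,$$
and $\Delta$ is the same sum with $\theta\equiv1$. In Wick's formula, the centring excludes pairings within a factor. The substitution $(j,k)\mapsto(-k,-j)$ exchanges the two Gaussian variables of a factor. It preserves the scalar coefficients and turns $a_ja_k^*$ into $\bar a_ka_j^\top$.

Put $S_{jk}=a_ja_k^*+\bar a_ka_j^\top$. The two pairings of two factors contribute $\operatorname{tr}(a_ja_k^*S_{kj})=1+|a_j^\top a_k|^2$. This gives the identity in (8). For $\mathbf E\operatorname{tr}H^2$, the factor $\theta_j\theta_k$ is replaced by its square, which gives the inequality. The eight pairings of three factors contribute $\operatorname{tr}(S_{jk}S_{kl}S_{lj})$, whose expansion is $\sigma_{jkl}$.

Each of the eight terms has the form $\langle x_j,y_k\rangle\langle x'_k,y'_l\rangle\langle x''_l,y''_j\rangle$ for some unit vectors. For example, $|a_j^\top a_k|^2=\langle\bar a_j\otimes a_j,\,a_k\otimes\bar a_k\rangle$. Its contribution to (9) is then $\operatorname{tr}(T_1T_2T_3)$, where
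$$T_1=\sum_j\theta_jp_j\,f_jf_j^*\otimes y''_jx_j^*,\qquad T_2=\sum_k\theta_k^2p_k\,f_kf_k^*\otimes y_kx_k'^*,\qquad T_3=\sum_l\theta_lp_l\,f_lf_l^*\otimes y'_lx_l''^*.$$
Expanding the squares gives $\|T_1\|_F^2\le\mathcal E$ and $\|T_3\|_F^2\le\mathcal E$. For any unit vectors $w_k$, we have $\sum_k\theta_k^2p_k\,f_kf_k^*\otimes w_kw_k^*\preceq D\otimes I$. The Cauchy–Schwarz inequality therefore gives $\|T_2\|\le\|D\|$. Each contribution is thus at most $\|D\|\mathcal E$ in modulus. □

### A.3 Continuity

The Carbery–Wright inequality [4, Theorem 8] states that a nonzero real polynomial $p$ of degree at most $k$ in standard Gaussian variables satisfies
$$\mathbb P\big(|p|\le\eta\,(\mathbf Ep^2)^{1/2}\big)\le C_0\,k\,\eta^{1/k}\qquad(\eta>0), \tag{11}$$
with an absolute constant $C_0$.

**Lemma A.2.** *The quantity $\beta$ is a continuous function of the covariance of $Z$ at every point where $W$ is almost surely invertible.*

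*Proof.* Write $\operatorname{vec}Z=K^{1/2}g$, where $K$ is the covariance and $g$ is standard Gaussian. Then $\det W$ is a polynomial of degree $2d$ in $g$, with coefficients continuous in $K$. Near the given point, its $L^2$ norm is bounded and bounded away from zero. By (11), the variables $\log\det W$ are uniformly integrable there. They converge almost surely, so their expectations converge. □

## B A resolvent inequality

**Lemma B.1.** *The minimum of $\beta$ over admissible $d\times L$ matrices is attained and finite. For any minimiser, let $C=\mathbf EZ^\top Z$, and let $P$ be the orthogonal projection onto the row space of $Z$. Then $C=\mathbf EP$.*

*Proof.* The admissible covariances form a compact set. The function
$$\mathbf E\log\det W=\inf_{t>0}\mathbf E\log\det(tI+W)$$
is upper semicontinuous on it, and finite for independent entries of equal variance. So its maximum is attained and finite, and $W$ is almost surely invertible there.

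For a positive definite $L\times L$ matrix $N$, the matrix $(\mathbf EZNZ^\top)^{-1/2}ZN^{1/2}$ is again admissible, because $q_{RZS}(M)=q_Z(R^\top MS^\top)$. Hence $N=I$ maximises
$$\mathbf E\log\det(ZNZ^\top)-\log\det\mathbf EZNZ^\top .$$
Take $N=I+sM$ with $M$ symmetric and $|s|$ small. Then $\log\det(ZNZ^\top)=\log\det W+\log\det(I+sPMP)$. The last term has a uniformly bounded derivative, so we may differentiate under the expectation. At $s=0$ this gives $\mathbf E\operatorname{tr}PM=\operatorname{tr}CM$ for every symmetric $M$. □

**Lemma B.2.** *Let $Z$ be a minimiser, and let $x_1,\dots,x_d$ be the eigenvalues of $W$. There is a random nonnegative $d\times d$ matrix $(c_{ik})$, with all row and column sums at most $1$, such that $\mathbf E\sum_{i,k}c_{ik}\ge d^2/L$ and*
$$\mathbf E\sum_{i,k}c_{ik}\frac{x_k}{(x_i+t)(x_k+t)}\le\mathbf E\sum_i\frac{1-x_i}{x_i+t}\qquad\text{for all }t>0. \tag{12}$$
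*If $L=d$, then $C=I_d$ and $(c_{ik})$ is doubly stochastic.*

*Proof.* Write $Z=\sum_mg_mA_m$, with deterministic matrices $A_m$ and independent standard Gaussian $g_m$. Then $\sum_mA_mA_m^\top=I_d$ and $\sum_mA_m^\top A_m=C$. Take a singular value decomposition $Z=\sum_{i\le d}\sqrt{x_i}\,u_iv_i^\top$ and put
$$c_{ik}=\sum_m(u_i^\top A_mv_k)^2 .$$
The row sums are at most $\sum_m|A_m^\top u_i|^2=1$. The column sums are $v_k^\top Cv_k\le1$, since $C=\mathbf EP\preceq I$. The expected total is
$$\mathbf E\operatorname{tr}CP=\operatorname{tr}C^2\ge(\operatorname{tr}C)^2/L=d^2/L.$$
If $L=d$, then $P=C=I$, and all row and column sums equal $1$.

Let $G=(tI+W)^{-1}$. The derivative of $GZ$ in the direction $A$ is
$$GA(I-Z^\top GZ)-GZA^\top GZ,$$
which is bounded in $Z$. Gaussian integration by parts gives
$$\mathbf E\operatorname{tr}Z^\top GZ=\mathbf E\operatorname{tr}G-\mathbf E\sum_m\operatorname{tr}(A_m^\top GA_mZ^\top GZ)-\mathbf E\sum_m\operatorname{tr}(A_m^\top GZA_m^\top GZ).$$
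The last sum is the deterministic quadratic form $q_Z$ evaluated at $GZ$, so it is nonnegative. The middle expectation is the left side of (12). Finally, $\operatorname{tr}G-\operatorname{tr}Z^\top GZ=\sum_i(1-x_i)/(x_i+t)$. □

For Remark 3, minimise over all circular complex covariances with $\mathbf EZZ^*=I_d$, and replace transposes by adjoints. Integration by parts then differentiates $Z$ but not $Z^*$, so the last sum is absent. Both lemmas follow, with $c_{ik}=\sum_m|u_i^*A_mv_k|^2$, and the two inequalities are deduced from them exactly as below.

## C Proofs of main results

### C.1 Proof of Theorem 3.1

*The inequality.* It suffices to treat a minimiser. Put $G_i=1/(x_i+t)$ and $m(t)=d^{-1}\mathbf E\sum_iG_i$. Since $(c_{ik})$ is doubly stochastic and $2G_iG_k\le G_i^2+G_k^2$,
$$\sum_{i,k}c_{ik}G_i(1-tG_k)\ge\sum_i(G_i-tG_i^2).$$
Thus (12) gives $m+tm'\le(1+t)m-1$, that is, $(e^{-t}m)'\le-e^{-t}/t$. Integrating over $[t,\infty)$ yields
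$$m(t)\ge e^t\int_t^\infty\frac{e^{-s}}s\,ds=\mathbf E\frac1{\xi+t},$$
where $\xi$ is standard exponential.

Now use $-\log x=\int_0^\infty\big(\frac1{x+t}-\frac1{1+t}\big)dt$. For each $x$, the integrand has constant sign, so expectation and integration can be interchanged. We obtain
$$\beta-\gamma=\int_0^\infty\Big(m(t)-\mathbf E\frac1{\xi+t}\Big)dt\ge0. \tag{13}$$

*The equality case.* Sufficiency follows from (4). Conversely, suppose that a process satisfying Assumption 1 has $\beta=\gamma$. Its matrix $Z$ is then a minimiser, so $C=I$. The continuous integrand in (13) vanishes, so the mean spectral distribution of $W$ is standard exponential. In particular,
$$\mathbf E\operatorname{tr}\Delta^2=d,\qquad\mathbf E\operatorname{tr}\Delta^3=2d.$$
By (7), $\sum_{j,k}p_jp_k|Q_{jk}|^2=\operatorname{tr}C^2=d$. Then (8) with $\theta\equiv1$ forces
$$Q_{jk}\,a_j^\top a_k=0\qquad\text{for all }j,k. \tag{14}$$
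Taking $k=-j$ gives $Q_{j,-j}=0$. So each $\omega_j$ has the form $\pi\nu/d$, with $\nu\in\mathbb Z/2d\mathbb Z$ and $\nu\notin\{0,d\}$.

The identity $C=I$ says that the Fourier coefficients of $\sum_jp_j\delta_{\omega_j}$ vanish for $0<|h|<d$. The mass at $\pi\nu/d$ therefore depends only on the parity of $\nu$. There is no mass at $\nu=0$, so every odd $\nu$ has mass $1$. There is no mass at $\nu=d$ either, so $d$ is even.

For odd $\nu$, put $F_\nu=\sum_{j:\,\omega_j=\pi\nu/d}p_ja_ja_j^*$, so that $\operatorname{tr}F_\nu=1$. Now $Q_{jk}$ equals $1$ for equal frequencies and $0$ otherwise. By (14), six of the eight terms in (9) vanish, leaving
$$2d=\sum_{\nu\text{ odd}}\big(1+\operatorname{tr}F_\nu^3\big).$$
Hence each $F_\nu$ is a rank-one projection. These $d$ projections sum to $I_d$, so they are mutually orthogonal.

The matrix $O'=\sum_\nu e^{\mathrm i\pi\nu/d}F_\nu$ is therefore real and orthogonal, and its eigenvalues are the $d$ roots of $z^d=-1$. It is thus orthogonally conjugate to $O$. By (6), $\Gamma(h)=O'^{\,h}$ for $|h|<d$. □

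### C.2 Proof of Theorem 3.2(a)

Again we may treat a minimiser. Let $\varrho(x)=(x-1)^2/(2x+1)$ and $R=\mathbf E\sum_i\varrho(x_i)$. The function $x-1-\log x-\frac32\varrho(x)$ vanishes at $1$ and has derivative $(x-1)^3/(x(2x+1)^2)$, so it is nonnegative. Since $\mathbf E\sum_i(x_i-1)=0$, we get $d\beta\ge\frac32R$.

By the same centring, the right side of (12) equals $\mathbf E\sum_i(x_i-1)^2/((1+t)(x_i+t))$. At $t=1/2$, inequality (12) becomes
$$\mathbf E\sum_{i,k}c_{ik}\frac{9x_k}{(2x_i+1)(2x_k+1)}\le3R. \tag{15}$$

For $x,y>0$, put $u=\min\{1,3/(2x+1)\}$ and $v=\min\{1,3y/(2y+1)\}$. Then
$$u+\tfrac32\varrho(x)\mathbb 1\{x>1\}\ge\tfrac56,\qquad v+\tfrac32\varrho(y)\mathbb 1\{y<1\}\ge\tfrac{11}{12}.$$
The nontrivial cases reduce to $9w^2-10w+3\ge0$ with $w=x-1$, and to $18w^2-14w+3\ge0$ with $w=1-y$. Both quadratics have negative discriminant. Since $uv\ge u+v-1$, it follows that
$$\frac{9y}{(2x+1)(2y+1)}+\tfrac32\varrho(x)\mathbb 1\{x>1\}+\tfrac32\varrho(y)\mathbb 1\{y<1\}\ge\tfrac34 .$$

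Apply this at $(x_i,x_k)$, multiply by $c_{ik}$, sum and take expectations. The row and column sums are at most $1$, and the two indicators select disjoint sets of eigenvalues. Together with (15), this gives $3R+\frac32R\ge\frac34d^2/L$. Hence $d\beta\ge\frac32R\ge d^2/(4L)$. □

### C.3 Proof of Theorem 3.2(b)

We return to the given process and its representation (7). The first step is to choose the filter $\theta$.

**Lemma C.1.** *There are weights $\theta_j=\theta_{-j}\in(0,1]$ such that $\mathcal E\ge d^2/L$ and $\|D\|\le26d/L$.*

*Proof.* Put $\kappa=2d/L$, and maximise $\kappa\sum_jp_j\log\theta_j-\mathcal E/2$ over $\theta_j\in(0,1]$. Since $\mathcal E=\|\sum_j\theta_jp_jf_jf_j^*\|_F^2$, this function is strictly concave. It tends to $-\infty$ when any $\theta_j\to0$. So it has a unique maximiser, which is symmetric under $j\mapsto-j$. The optimality conditions are
$$\theta_j\sum_k\theta_kp_k|Q_{jk}|^2\le\kappa,\qquad\text{with equality if }\theta_j<1. \tag{16}$$
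Let $\ell=\sum_{j:\,\theta_j=1}p_j$. Multiplying the left side of (16) by $p_j$ and summing gives
$$\mathcal E\ge\kappa(d-\ell)+\Big\|\sum_{j:\,\theta_j=1}p_jf_jf_j^*\Big\|_F^2\ge\frac{2d(d-\ell)+\ell^2}L\ge\frac{d^2}L .$$

Next, divide the circle into $4L$ arcs of length $\pi/(2L)$. If $\omega_j$ and $\omega_k$ lie in the same arc, at distance $x$, then
$$|Q_{jk}|^2=\frac{\sin^2(Lx/2)}{L^2\sin^2(x/2)}\ge\frac8{\pi^2}.$$
Apply (16) to the index with the largest $\theta_j$ in an arc $I$. This gives $\sum_{k:\,\omega_k\in I}\theta_k^2p_k\le\pi^2\kappa/8$.

For a unit vector $w\in\mathbb C^L$, let $\varphi(\omega)=|\langle w,f(\omega)\rangle|^2$. This is a nonnegative trigonometric polynomial of degree less than $L$, with $\int_0^{2\pi}\varphi=2\pi/L$. Bernstein's inequality in $L^1$ gives $\int|\varphi'|\le L\int\varphi=2\pi$. Therefore
$$\sum_I\sup_I\varphi\le\frac{2L}\pi\int\varphi+\int|\varphi'|\le4+2\pi .$$
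Hence $w^*Dw\le(4+2\pi)\pi^2\kappa/8\le26d/L$. □

Use these weights, and put $A=\mathbf E\operatorname{tr}H\Delta$. By Lemma A.1, $A\ge\mathcal E\ge d^2/L$ and
$$\mathbf E\operatorname{tr}\big(H^2(I+s\Delta)\big)\le A\,(1+208\,sd/L)\qquad(0<s<1).$$
The matrix $V=I+s\Delta$ is positive definite. Expand $\|V^{-1/2}\Delta-\lambda V^{1/2}H\|_F^2\ge0$ with $\lambda=(1+208\,sd/L)^{-1}$. Taking expectations gives
$$\mathbf E\operatorname{tr}(\Delta^2V^{-1})\ge2\lambda A-\lambda^2\,\mathbf E\operatorname{tr}(H^2V)\ge\lambda A .$$
Finally, $y-\log(1+y)=\int_0^1sy^2(1+sy)^{-1}ds$ for $y\ge-1$, and $\mathbf E\operatorname{tr}\Delta=0$. By Tonelli's theorem and Jensen's inequality for the density $2s$,
$$d\beta\ge\frac{d^2}L\int_0^1\frac{s\,ds}{1+208\,sd/L}\ge\frac{d^2}{2L}\cdot\frac1{1+\frac{416}3\,d/L}\ge\frac{d^2}{2L+280d}.\qquad\square$$

### C.4 Proof of Theorem 4.1

The lower bounds are Theorem 3.1, Theorem 3.2(b) and (3).

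If $\Gamma(h)$ is an autocovariance function, then so is $\rho^{|h|}\Gamma(h)$ for $0<\rho<1$, and it decays geometrically. Letting $\rho\uparrow1$ and using Lemma A.2 shows that the values (4) and (5) are upper bounds for $\beta_*$. This proves (a), and the choice $m=L/2$ proves (c).

For (b), take $m=2\lfloor L/(2d)\rfloor>L/d-2$. By (1),
$$\log m-\psi(m)\le\frac1{2m-1}\le\frac d{2L-5d}.\qquad\square$$

### C.5 Proof of Corollary 3.3

By Proposition 2.1, we must compare $\beta_0$ with $2\beta$.

*Case 1.* Put $u_d=d\beta_0(d,d)$. The values of $\psi$ at integers and half-integers give
$$u_8=8\gamma+24\log2-\tfrac{181}{15}<8\gamma+4.57<16\gamma .$$
For $d\ge9$, (1) gives
$$u_d-u_{d-1}=\log\frac d2-\psi\Big(\frac d2\Big)+(d-1)\log\frac d{d-1}<1+\frac1d+\frac1{3d^2}<2\gamma .$$
Thus $\beta_0(d,d)<2\gamma\le2\beta$ for all $d\ge8$.

*Case 2.* For $d=1$, (3) says that $\beta\ge\beta_0$. For $d=2$, the duplication formula gives $\beta_0=\log L-\psi(L)+1/(L-1)$. For $L\ge4$, (1) and (3) yield $\beta_0<2/L<2\beta$. For $L=3$, we have $\beta_0<0.68$, while (3) gives $2\beta>0.73$.

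*Case 3.* We may assume $d\ge2$. By (1) and Theorem 3.2(b),
$$\beta_0\le\frac1d\sum_{i=1}^d\log\frac L{L-i}\le\frac{d+1}{2(L-d)}\le\frac{3d}{4(L-d)}<\frac d{L+140d}\le2\beta ,$$
where the strict inequality uses $L>424d$.

*The exceptions.* For $d=2,4,6$, the values of $\beta_0(d,d)-\gamma$ are $\log2$, $\ 2\log2-\frac34$ and $\log6-\frac{43}{36}$. Each exceeds $0.59>\gamma$. By (4) and Lemma A.2, the VAR(1) process of Section 4.1 has $2\beta<\beta_0$ when $\rho$ is close enough to $1$. □

### C.6 Proof of Corollary 3.4

Algorithm 1 of [1] keeps the coarsest midpoint. Its backward transform makes the logarithm of each parent the average of the logarithms of its two children. So, whatever thresholds are used,
$$\int_0^1\log\widehat\Sigma(u)\,du=\frac1n\sum_k\log\widetilde S_k .$$
By stationarity, the right side has expectation $\log\Sigma+B$. Jensen's inequality bounds the risk below by $\|B\|_F^2$. Proposition 2.1 and Theorem 3.2(a) complete the proof. □
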